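# Omnibus Tests for Extreme Value Conditions and the Number of Order Statistics They Need

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test for the extreme value condition is called omnibus if, against every distribution outside all max-domains of attraction, its power tends to one along some sequence of sample sizes. Convergence along the full sequence is shown to be unattainable. Let the null hypothesis be given by an arbitrary monotone rate of convergence, and let $k_n\to\infty$ be nondecreasing with $\limsup k_{2n}/k_n<2$. We determine exactly when an omnibus test of pointwise asymptotic level $\alpha$ can be based on the $k_n+1$ largest observations. For polynomial rates the criterion is $\sum 1/(n\sqrt{k_n})<\infty$ for scale invariant tests and $\sum 1/(n\log n\sqrt{k_n})<\infty$ for unrestricted tests. The statistic of Drees, de Haan and Li attains the first bound. If no rate is assumed, no omnibus test exists, and we characterize the classes of tails that can still be detected.

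*AMS Subject Classification:* primary 62G32, 62G10; secondary 60G70

*Key words:* consistency, domain of attraction, goodness of fit, inverse theorem, penultimate approximation, tail empirical distribution function

## 1 Introduction

Extrapolation beyond the largest observation is usually justified by the assumption that the underlying distribution function (d.f.) $F$ lies in the domain of attraction $D(G_\gamma)$ of an extreme value distribution. Put $\bar F:=1-F$, $U(t):=F^{\leftarrow}(1-1/t)$ and $h_\gamma(x):=(x^\gamma-1)/\gamma$, with $h_0:=\log$. The assumption means that, for some positive function $a$,

$$\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=h_\gamma(x),\qquad x>0; \tag{1.1}$$

see de Haan and Ferreira (2006, Theorem 1.1.6). We write $\mathcal D:=\bigcup_{\gamma\in\mathbb R}D(G_\gamma)$.

Tests for $F\in\mathcal D$ were proposed by Dietrich et al. (2002) and Drees et al. (2002). Given i.i.d. observations $X_1,\dots,X_n$ with empirical d.f. $F_n$, and an intermediate sequence $k_n$, the latter authors reject for large values of $k_nT_n$, where

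$$T_n:=\int_0^1\Big(\frac n{k_n}\bar F_n\big(\hat b_n+\hat a_nh_{\hat\gamma_n}(1/x)\big)-x\Big)^2x^{\eta-2}\,dx, \tag{1.2}$$

$\eta>0$, and $\hat\gamma_n,\hat a_n,\hat b_n$ are estimators. They obtain the null distribution under a second order condition and a bound on the growth of $k_n$. They point out that only a part of $\mathcal D$ is covered in this way, and they expect the statistic to be large whenever $F\notin\mathcal D$. Whether this is true, for their test or for any other, is the subject of the present paper.

The difficulty is that a good generalized Pareto fit above every high threshold does not imply (1.1), because the fitted index may drift forever. Informally, $k$ order statistics control the derivative of this index with respect to $\log t$ up to an error $k^{-1/2}$, and the index must converge only if these errors are integrable. This suggests the condition

$$\sum_n\frac1{n\sqrt{k_n}}<\infty, \tag{1.3}$$

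which asks for slightly more than $\log^2n$ order statistics. We prove, for regularly growing $k_n$, that (1.3) makes the test detect every $F\notin\mathcal D$, and that no scale invariant test based on the same data can do so if (1.3) fails. The necessity of (1.3) is a special case of an exact criterion which covers every monotone rate of convergence in (1.1), with or without invariance. We also settle the case in which no rate is assumed.

The power of the two tests above was studied through simulations by Hüsler and Li (2006), and Koning and Peng (2005) computed Bahadur efficiencies of tests for heavy tails; see Neves and Fraga Alves (2008) for a survey. We know of no earlier result covering all alternatives. Mason (1982) and Lo (2012) characterized domains of attraction by the convergence of estimators. There the convergence of the fitted index is assumed, whereas here it must be deduced. Approximations with a threshold dependent index are known as penultimate (Gomes and de Haan, 1999), and Section 3 gives a converse to them.

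Three devices are borrowed. The comparison of two fits uses the ratio of spacings of Pickands (1975). Lower bounds are obtained by perturbing the tail, as in Hall and Welsh (1984). The use of countable unions of closed hypotheses and of Baire's theorem follows Dembo and Peres (1994).

The results are stated in Section 2. Section 3 contains the deterministic inverse theorem. Tests are constructed in Section 4 and undetectable alternatives in Section 5. Section 6 gives the proofs for tests that may use the whole sample.

## 2 Main results

A *test* is a sequence of measurable functions $\phi_n=\phi_n(X_1,\dots,X_n)\in[0,1]$. It has *level* $\alpha$ on a class of d.f.'s if $\limsup_nE_F\phi_n\le\alpha$ for each $F$ in the class. Throughout, $0<\alpha<1$. The test *detects* $F$ if $\limsup_nE_F\phi_n=1$, and it is *omnibus* if it detects every $F\notin\mathcal D$. Thus a test is omnibus if and only if every d.f. at which it keeps some level below one belongs to $\mathcal D$.

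The upper limit in this definition cannot be replaced with a limit.

**Proposition 2.1.** *If a test has level $\alpha$ at all d.f.'s for which $U(t)-\log t$ is eventually constant, then $\liminf_nE_F\phi_n\le\alpha$ for some $F\notin\mathcal D$.*

A *rate function* is a nonincreasing function $A\ge0$ with $A(t)\to0$ as $t\to\infty$; the choice $A\equiv0$ is allowed. Let $\mathcal D_A$ consist of all $F$ such that, for some $\gamma\in\mathbb R$ and some functions $a>0$ and $b$,

$$\sup_{1\le x\le8}\Big|\frac{U(tx)-b(t)}{a(t)}-h_\gamma(x)\Big|=O(A(t)),\qquad t\to\infty. \tag{2.1}$$

The union of the classes $\mathcal D_A$ is $\mathcal D$ (see Lemma 3.2). Each $\mathcal D_A$ contains the d.f.'s which satisfy the usual second order condition with an auxiliary function of order $O(A)$.

A *$k_n$-test* is a test that depends only on the order statistics $X_{n-k_n,n},\dots,X_{n,n}$. We always assume that

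$$k_n\ \text{is nondecreasing},\qquad k_n\to\infty,\qquad\limsup_{n\to\infty}k_{2n}/k_n<2. \tag{2.2}$$

Put $t_n:=n/k_n$ and $\lambda_n:=\max\big(1,\sqrt{k_n}A(t_n)\big)$, and define

$$S:=\sum_n\frac{\lambda_n}{n\sqrt{k_n}\,(1+\log\lambda_n)},\qquad S^*:=\sum_{n\ge2}\frac{\lambda_n}{n\sqrt{k_n}\,\log n}.$$

**Theorem 2.1.** *Let $A$ be a rate function and assume (2.2).*

*(i) If $S<\infty$, there is a location and scale invariant omnibus $k_n$-test with $E_F\phi_n\to0$ for all $F\in\mathcal D_A$.*

*(ii) If $S=\infty$, then for every scale invariant $k_n$-test of level $\alpha$ on $\mathcal D_A$ and every $\delta>0$ there is an absolutely continuous $F\notin\mathcal D$ with $\limsup_nE_F\phi_n\le\alpha+\delta$.*

*(iii) Both statements hold with $S^*$ in place of $S$ if invariance is dropped from them.*

*For $A\equiv0$, the negative statements require the level only at the Pareto d.f.'s $1-x^{-1/\gamma}$, $1\le\gamma\le2$.*

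For polynomial rates, (2.2) implies $\sum A(t_n)/n<\infty$. Since $1\le\lambda/(1+\log\lambda)\le\lambda$ for $\lambda\ge1$, we obtain the following.

**Corollary 2.1.** *Assume (2.2), and let $A(t)=t^\rho$ with $\rho<0$, or $A\equiv0$. A scale invariant omnibus $k_n$-test of level $\alpha$ on $\mathcal D_A$ exists if and only if (1.3) holds. Without invariance, one exists if and only if $\sum1/(n\log n\sqrt{k_n})<\infty$.*

The critical orders are therefore $(\log n)^2$ and $(\log\log n)^2$, up to factors of lower order.

**Remark 2.1.** (i) A slower rate under the null hypothesis calls for *more* order statistics. Let $A(t)=(\log t)^{-\beta}$ with $0<\beta\le1$. Then $S=\infty$ whenever $k_n$ is a power of $\log n$. For $k_n=\lfloor\exp(\log^bn)\rfloor$ with $0<b<1$, one has $S<\infty$ if and only if $b>1-\beta$.

(ii) The customary bias condition $\sqrt{k_n}A(t_n)\to0$ points in the opposite direction. For the normal law it forces $k_n=o(\log^2n)$, so that (1.3) fails.

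(iii) For $k_n=\lfloor n^b\rfloor$ with $0<b<1$, both series converge if and only if $\sum A(n)/(n\log n)<\infty$. If this last series diverges, no sequence satisfying (2.2) suffices.

The statistic (1.2) attains the bound (1.3). Let $R_n:=\sum_{m\ge n}1/(m\sqrt{k_m})$.

**Theorem 2.2.** *Assume (2.2) and (1.3). Let $F$ be any d.f., let $\eta>0$, and let $\hat\gamma_n$, $\hat a_n>0$ and $\hat b_n$ be any estimators.*

*(i) If $F\notin\mathcal D$, then $k_nT_n\to\infty$ in probability along a subsequence.*

*(ii) If $k_nT_n=O_P(1)$, then $F\in D(G_\gamma)$ for some $\gamma\in\mathbb R$, and $\hat\gamma_n-\gamma=O_P(R_n)$.*

So under (1.3) the test of Drees et al. (2002), with bounded critical values, is omnibus. Its maximum likelihood version is a scale invariant $k_n$-test. By Theorem 2.1(ii), it cannot be omnibus and keep its level at the Pareto laws if (1.3) fails. For $k_n=\lfloor n^b\rfloor$, $R_n$ is of order $k_n^{-1/2}$. In that case tightness of the test statistic alone implies $\sqrt{k_n}$-consistency of $\hat\gamma_n$.

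For the remaining results we need a distance. Let $J:=[1/8,1]$, and let $\langle p\rangle$ be the point of $J$ closest to $p$. For $\theta=(\gamma,a,b)$ with $a>0$, put $Q_\theta(x):=b+ah_\gamma(1/x)$. For $t>1$, define

$$d_F(t,\theta):=\int_J\big|\langle t\bar F(Q_\theta(x))\rangle-x\big|\,dx,$$

$$\Delta_F(t,\gamma):=\inf_{a>0,\,b}d_F(t,\theta),\qquad\Delta_F(t):=\inf_\gamma\Delta_F(t,\gamma),\qquad\Delta_F(\infty,\gamma):=\limsup_{t\to\infty}\Delta_F(t,\gamma).$$

By Lemma 3.2, $F\in D(G_\gamma)$ if and only if $\Delta_F(\infty,\gamma)=0$.

**Example 2.1.** Smoothness can compensate for a slow rate. Let $k_n=\lfloor\log^{5/2}n\rfloor$, and reject if $\Delta_{F_n}(t_n)>k_n^{-1/2}\log\log n$. This test is omnibus, and its rejection probability tends to 0 whenever $\Delta_F(t)=O(\log^{-5/4}t)$. That covers all polynomial rates. It also covers the tails $\exp(-\log^2x)$, $\exp(-\sqrt x)$ and $\exp(-x^2)$, by which Drees et al. (2002) illustrate the case $\gamma=\rho=0$. The claims are verified in Section 4.

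Finally we take all of $\mathcal D$ as the null hypothesis and admit tests that use the whole sample. Call $\mathcal A$ a *tail class* if, together with $F$, it contains every d.f. whose tail quantile function equals $aU(t)+b$ for some $a>0$, $b\in\mathbb R$ and all large $t$.

**Theorem 2.3.** *For a nonempty tail class $\mathcal A$ the following are equivalent:*

*(i) some test of level $\alpha$ on $\mathcal D$ detects every $F\in\mathcal A$;*

*(ii) some test with $E_F\phi_n\to0$ for all $F\in\mathcal D$ detects every $F\in\mathcal A$;*

*(iii) $\inf_{F\in\mathcal A}\Delta_F(\infty,\gamma)>0$ for every $\gamma\in\mathbb R$.*

The geometric law with $U(t)=\lceil\epsilon^{-1}\log t\rceil$ lies outside $\mathcal D$ and has $\Delta_F(\infty,0)=O(\epsilon)$. Hence a test of level $\alpha$ on $\mathcal D$ cannot detect all lattice laws with an eventually geometric tail, and in particular it is not omnibus. Nevertheless, $\mathcal D$ is exactly the set on which a suitable test keeps its nominal level.

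**Corollary 2.2.** *There is a randomized test with $E_F\phi_n\to\alpha$ for all $F\in\mathcal D$ and $\limsup_nE_F\phi_n>\alpha$ for all $F\notin\mathcal D$.*

## 3 An Inverse Theorem for the Generalized Pareto Approximation

In this section $F$ is arbitrary. The letter $C$ denotes constants that may change from line to line. Let $\Psi_\theta$ be the generalized Pareto survival function, that is, the inverse of $Q_\theta$, extended by 1 below its support and by 0 above it.

**Lemma 3.1.** *(i) $d_F(t,\theta)=\int_J|\langle\Psi_\theta(U(t/y))\rangle-y|\,dy$.*

*(ii) For $\gamma,\gamma'$ in a compact set there is a constant $C$, depending only on that set, such that*

$$|d_F(t,(\gamma,a,b))-d_F(t,(\gamma',a,b))|\le C|\gamma-\gamma'|,\qquad d_F(t,\theta)\le C\sup_{1\le x\le8}\Big|\frac{U(tx)-b}a-h_\gamma(x)\Big|.$$

*(iii) If $d_F(t,\theta)$ is below an absolute constant, then*

$$\sup_{3/2\le x\le6}\Big|\frac{U(tx)-b}a-h_\gamma(x)\Big|\le C_\gamma\sqrt{d_F(t,\theta)}.$$

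**Proof:** (i) For $x,y\in(0,1)$, the inequalities

$$y<t\bar F(Q_\theta(x)),\qquad Q_\theta(x)<U(t/y),\qquad x>\Psi_\theta(U(t/y))$$

are equivalent. Both integrals equal the area, within $J^2$, of the symmetric difference between this set and $\{y<x\}$.

(ii) The function $\langle\Psi_{(\gamma,1,0)}\rangle$ is monotone and Lipschitz, and $h_\gamma(x)$ is Lipschitz in $\gamma$ for $1\le x\le8$. Both properties hold locally uniformly in $\gamma$. Now use (i).

(iii) The function $f(y):=\langle\Psi_\theta(U(t/y))\rangle$ is a nondecreasing map of $J$ into itself. If $|f(y)-y|=r$ at some point, then $d_F(t,\theta)\ge r^2/2$ by (i). Hence, for small $d_F(t,\theta)$ and $1/6\le y\le2/3$, the point $f(y)$ is interior to $J$. Therefore $U(t/y)=Q_\theta(f(y))$, with $|f(y)-y|\le(2d_F(t,\theta))^{1/2}$. □

**Lemma 3.2.** *(i) $F\in D(G_\gamma)$ if*

$$\inf_{a>0,\,b}\ \sup_{1\le x\le2}\Big|\frac{U(sx)-b}a-h_\gamma(x)\Big|\to0,\qquad s\to\infty. \tag{3.1}$$

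*(ii) If $F\in D(G_\gamma)$, then $\Delta_F(t,\gamma)\to0$. Conversely, $F\in D(G_\gamma)$ if $\Delta_F(s_j,\gamma)\to0$ along a sequence $s_j\uparrow\infty$ with $s_{j+1}\le2s_j$.*

**Proof:** (i) Choose $a(s)$ and $b(s)$ for which the supremum tends to 0, and let $1\le c\le\sqrt2$. Approximating $U(\sqrt2cs)-U(cs)$ at the two levels $s$ and $cs$ gives $a(cs)/a(s)\to c^\gamma$. Also $(U(cs)-U(s))/a(s)\to h_\gamma(c)$. A telescoping sum yields (1.1) for $x=c^m$, and thus for all $x\ge1$. For $x<1$, replace $s$ with $sx$.

(ii) By monotonicity, (1.1) holds locally uniformly, so Lemma 3.1(ii) gives the first claim. For the converse, note that $h_\gamma(cx)=c^\gamma h_\gamma(x)+h_\gamma(c)$. Consequently, an approximation with error $\epsilon$ as in Lemma 3.1(iii) bounds the left-hand side of (3.1) by $3^{|\gamma|}\epsilon$ for $3t/2\le s\le3t$. For $t=s_j$, these intervals cover a half-line. □

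The next lemma compares two fits. Its constants do not depend on $\gamma$, which matters because the fitted indices are not known to be bounded.

**Lemma 3.3.** *There are absolute constants $\delta_0>0$ and $C$ with the following property. If $1\le c\le2$ and $d_F(t,\theta)+d_F(ct,\theta')\le\delta\le\delta_0$, then*

$$|\gamma'-\gamma|+|\log(a'/a)-\gamma\log c|\le C(1+|\gamma|)\delta.$$

**Proof:** Put $f(y):=\langle\Psi_\theta(U(t/y))\rangle$ and $\tilde f(y):=\langle\Psi_{\theta'}(U(t/y))\rangle$. By Lemma 3.1(i),

$$\int_{1/8}^{1/2}\big(|f(y)-y|+|\tilde f(y)-cy|\big)\,dy\le\delta.$$

So there are points $y_1\in[0.35,0.4]$, $y_2\in[0.26,0.3]$ and $y_3\in[0.17,0.21]$ at which the integrand is at most $25\delta$.

Let $s_i:=-\log f(y_i)$ and $s_i':=-\log(\tilde f(y_i)/c)$, so that $|s_i-s_i'|\le C\delta$. If $\delta_0$ is small, then $s_i$ and $s_i'$ lie in a fixed subinterval of $[0,2]$, and these three intervals are at least $1/10$ apart. Moreover, $f(y_i)$ and $\tilde f(y_i)$ are interior to $J$, whence $U(t/y_i)=Q_\theta(f(y_i))=Q_{\theta'}(\tilde f(y_i))$. Define

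$$\Phi_i(\gamma,s):=\log\int_{s_i}^{s_{i+1}}e^{\gamma v}\,dv,\qquad i=1,2.$$

Computing $U(t/y_{i+1})-U(t/y_i)$ in both ways gives

$$\log a+\Phi_i(\gamma,s)=\log a'-\gamma'\log c+\Phi_i(\gamma',s'),\qquad i=1,2. \tag{3.2}$$

The derivatives of $\Phi_i$ with respect to the $s_l$ are at most $|\gamma|+10$ in absolute value. The derivative $\partial_\gamma\Phi_i$ is the mean of the density proportional to $e^{\gamma v}$ on $[s_i,s_{i+1}]$. This mean lies in the upper half of the interval if $\gamma\ge0$, and in the lower half if $\gamma\le0$. Therefore $P:=\Phi_2-\Phi_1$ satisfies $\partial_\gamma P\ge1/20$.

By (3.2), $P(\gamma,s)=P(\gamma',s')$, and so

$$\tfrac1{20}|\gamma'-\gamma|\le|P(\gamma',s')-P(\gamma,s')|=|P(\gamma,s)-P(\gamma,s')|\le C(1+|\gamma|)\delta.$$

The bound for $a'/a$ now follows from (3.2) with $i=1$, since $|\partial_\gamma\Phi_1|\le2$. □

We shall use the following fact repeatedly:

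$$|\gamma_{j+1}-\gamma_j|\le(1+|\gamma_j|)\beta_j,\quad\sum_j\beta_j<\infty\quad\Longrightarrow\quad\gamma_j=\gamma+O\Big(\sum_{i\ge j}\beta_i\Big)\ \text{ for some }\gamma\in\mathbb R. \tag{3.3}$$

Indeed, $1+|\gamma_j|$ is bounded by a multiple of $\prod_i(1+\beta_i)$.

**Proposition 3.1.** *Let $s_j\uparrow\infty$ with $s_{j+1}\le2s_j$. Suppose that $d_F(s_j,\theta_j)\le\delta_j$ with $\sum\delta_j<\infty$. Then $F\in D(G_\gamma)$ for some $\gamma$, and $\gamma_j-\gamma=O(\sum_{i\ge j}\delta_i)$.*

**Proof:** Lemma 3.3 and (3.3) give the statement about $\gamma_j$. Then $\Delta_F(s_j,\gamma)\to0$ by Lemma 3.1(ii), and Lemma 3.2(ii) applies. □

## 4 Construction of Omnibus Tests

Only large arguments of $A$ matter, so we may assume that $A$ is defined on $(0,\infty)$ and that $A\le1/2$. Put

$$\epsilon_n:=\lambda_n/\sqrt{k_n}=\max\big(k_n^{-1/2},A(t_n)\big).$$

For $t\ge t_n$, the statistic $d_{F_n}(t,\theta)$ depends only on the $k_n+1$ largest observations, because of the truncation at 1. By the continuity of $d_{F_n}$, all infima and suprema below may be taken over countable sets, so they are measurable.

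**Lemma 4.1.** *There are random variables $Z_n=O_P(1)$ such that, for all $t\ge t_n$ and all $\theta$,*

$$|d_{F_n}(t,\theta)-d_F(t,\theta)|\le\frac t{t_n}\,\frac{Z_n}{\sqrt{k_n}}.$$

**Proof:** Write $X_i=U(1/\xi_i)$ with uniform $\xi_i$, and let $B_n(p):=n^{-1}\#\{i:\xi_i<p\}$. Then $\bar F_n=B_n\circ\bar F$. Put

$$Z_n:=\sqrt{k_n}\,t_n\sup_{p\le1/t_n}|B_n(p)-p|.$$

Doob's inequality for the martingale $(B_n(p)-p)/(1-p)$ gives $EZ_n^2\le4/(1-1/t_n)$. The asserted bound holds for $|\langle tB_n(p)\rangle-\langle tp\rangle|$ if $p\le1/t$, and it extends to $p>1/t$ by monotonicity. □

Next we bring the two series into a convenient form. By (2.2), there is $\kappa\in(0,1)$ such that $k_m\le Ck_n(m/n)^\kappa$ for $m\ge n$. Inserting $m/n=t_mk_m/(t_nk_n)$ gives, with $p:=\kappa/(1-\kappa)$,

$$k_m\le Ck_n\max(1,t_m/t_n)^p\qquad\text{for all }m,n. \tag{4.1}$$

For an integer $N\ge2$, let $n(N):=\max\{n:t_n\le N\}$. For $n=n(N)$ we have $n\le Nk_n\le Nk_{n+1}<n+1$. Hence $t_{n(N)}=N$.

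Starting from $N_1:=2$ and writing $n_i:=n(N_i)$, we define integers $N_i$ in one of two ways:

- **Scheme I:** $N_{i+1}:=\lceil2\lambda_{n_i}\rceil N_i$.
- **Scheme II:** $N_{i+1}:=N_i^q$. Here $q\ge2$ is a fixed integer such that $N^{q-1}\ge2\lambda_{n(N)}$ for all $N\ge2$; it exists by (4.1).

In both schemes,

$$N_{i+1}\ge2\lambda_{n_i}N_i,\qquad e_i:=\epsilon_{n_i}=\max\big(k_{n_i}^{-1/2},A(N_i)\big)\downarrow0. \tag{4.2}$$

**Lemma 4.2.** *The series $\sum e_i$ converges if and only if $S<\infty$ in Scheme I, and if and only if $S^*<\infty$ in Scheme II.*

**Proof:** Let $I_i:=\{n:N_i<t_n\le N_{i+1}\}$ and $\ell_i:=\log(N_{i+1}/N_i)\ge\log2$. For $n\in I_i$, (4.1) gives

$$k_{n_i}/C\le k_n\le k_{n_{i+1}},\qquad n_i/C\le n\le n_{i+1}\le Cn_ie^{(1+p)\ell_i}. \tag{4.3}$$

On the other hand, $I_i$ contains all integers in $(n_i,n_ie^{\ell_i}]$. Thus $\sum_{n\in I_i}1/n\asymp\ell_i$.

In Scheme II we have $\log n\asymp\ell_i$ and $e_{i+1}\le\epsilon_n\le Ce_i$ on $I_i$. Hence the part of $S^*$ over $I_i$ lies between $e_{i+1}/C$ and $Ce_i$.

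In Scheme I, consider $\omega_n:=\epsilon_n/(1+\log\lambda_n)$ as a function of the pair $(k_n^{-1/2},A(t_n))$. It is nondecreasing in both arguments and homogeneous of degree one. By (4.3), $\omega_{n_{i+1}}\le\omega_n\le C\omega_{n_i}$ on $I_i$. Also $\omega_{n_i}\asymp e_i/\ell_i$. Finally, $\ell_{i+1}\le C\ell_i$, because

$$\lambda_{n_{i+1}}\le\lambda_{n_i}(k_{n_{i+1}}/k_{n_i})^{1/2}\le C\lambda_{n_i}e^{p\ell_i/2}.$$

So the part of $S$ over $I_i$ also lies between $e_{i+1}/C$ and $Ce_i$. □

**Proof of Theorem 2.1(i):** Use Scheme I, and choose $c_n\to\infty$ so slowly that $\delta_i:=2c_{n_i}e_i$ is summable. Put

$$M_n(F):=\inf_\gamma\ \sup_{t_n\le t\le3\lambda_nt_n}\Delta_F(t,\gamma),$$

and reject if $M_n(F_n)>c_n\epsilon_n$. This is a location and scale invariant $k_n$-test. By Lemma 4.1,

$$|M_n(F_n)-M_n(F)|\le3\epsilon_nZ_n.$$

If $F\in\mathcal D_A$, then $M_n(F)=O(A(t_n))$ by Lemma 3.1(ii). Hence the rejection probability tends to 0.

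Now suppose that $F$ is not detected. Then $M_n(F)<2c_n\epsilon_n$ for all large $n$, since otherwise the power would be at least $P\{3Z_n<c_n\}\to1$ along a subsequence. As $N_{i+1}\le3\lambda_{n_i}N_i$, there are numbers $\gamma_i$ such that, for large $i$,

$$\Delta_F(t,\gamma_i)<\delta_i,\qquad N_i\le t\le N_{i+1}.$$

Lemma 3.3, with $t=N_{i+1}$ and $c=1$, gives

$$|\gamma_{i+1}-\gamma_i|\le C(1+|\gamma_i|)(\delta_i+\delta_{i+1}).$$

By (3.3), $\gamma_i$ converges to some $\gamma$. Thus $\Delta_F(t,\gamma)\to0$, and $F\in D(G_\gamma)$. □

**Proof of Theorem 2.1(iii), existence:** Put $m_j:=n(2^j)$ and

$$\bar A(t):=\frac1{\log t}\Big(1+\int_1^tA(s)\frac{ds}s\Big)\ge A(t),\qquad\epsilon_n^*:=k_n^{-1/2}+\bar A(t_n).$$

In Scheme II, $N_i=2^{q^{i-1}}$. Since $\epsilon_{m_j}$ is nonincreasing, Lemma 4.2 and condensation give $\sum_j\epsilon_{m_j}/j<\infty$. Moreover,

$$\sum_j\frac{\bar A(2^j)}j\le C\sum_j\frac1{j^2}\Big(1+\sum_{1\le l<j}A(2^l)\Big)\le C\Big(1+\sum_l\frac{A(2^l)}l\Big)<\infty.$$

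We can therefore choose $c_n\to\infty$ such that $\delta_j:=2c_{m_j}\epsilon^*_{m_j}$ satisfies $\delta_j\to0$ and $\sum\delta_j/j<\infty$. The test ties the scale to the index: put

$$M_n^*(F):=\inf_{\gamma,\,b}d_F\big(t_n,(\gamma,t_n^\gamma,b)\big),$$

and reject if $M_n^*(F_n)>c_n\epsilon_n^*$.

Let $F$ satisfy (2.1). Lemmas 3.1(ii) and 3.3 give $\log(a(ct)/a(t))=\gamma\log c+O(A(t))$, uniformly for $1\le c\le2$. Summing along a geometric sequence shows that

$$\frac{\log a(t)}{\log t}=\gamma+O(\bar A(t)).$$

Using this ratio as the index, we get $M_n^*(F)=O(\bar A(t_n))$ from Lemma 3.1(ii). By Lemma 4.1, the rejection probability tends to 0.

If $F$ is not detected, then, as before, $d_F(2^j,(\gamma_j,2^{j\gamma_j},b_j))<\delta_j$ for suitable $\gamma_j,b_j$ and all large $j$. The bound for the scales in Lemma 3.3 now reads

$$(j+1)|\gamma_{j+1}-\gamma_j|\log2\le C(1+|\gamma_j|)(\delta_j+\delta_{j+1}).$$

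By (3.3), $\gamma_j$ converges to some $\gamma$. Hence $\Delta_F(2^j,\gamma)\to0$, and $F\in D(G_\gamma)$. □

**Proof of Theorem 2.2:** Let $\hat\theta_n:=(\hat\gamma_n,\hat a_n,\hat b_n)$. The Cauchy–Schwarz inequality gives $d_{F_n}(t_n,\hat\theta_n)\le C\sqrt{T_n}$. By Lemma 4.1,

$$\sqrt{k_n}\,\Delta_F(t_n)\le\sqrt{k_n}\,d_F(t_n,\hat\theta_n)\le C\sqrt{k_nT_n}+Z_n. \tag{4.4}$$

If the left-hand side is unbounded, then $k_nT_n\to\infty$ in probability along a subsequence.

Otherwise there are $\theta_j$ with $d_F(2^j,\theta_j)\le Ck_{m_j}^{-1/2}$, where again $m_j=n(2^j)$. For given $n$, choose $j$ with $2^{j-1}<t_n\le2^j$. Then $m_j\ge n$. Also $m_{i+1}\ge2m_i$ for all $i$, because $m_i=2^ik_{m_i}$. By (2.2),

$$\sum_{i\ge j}k_{m_i}^{-1/2}\le\sum_{l\ge0}k_{2^ln}^{-1/2}\le CR_n<\infty.$$

Proposition 3.1 shows that $F\in D(G_\gamma)$ and $\gamma_j-\gamma=O(R_n)$. This proves (i) and the first part of (ii).

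If $k_nT_n=O_P(1)$, then $d_F(t_n,\hat\theta_n)=O_P(k_n^{-1/2})$ by (4.4). Lemma 3.3, applied at the levels $t_n$ and $2^j$, gives

$$|\hat\gamma_n-\gamma_j|=(1+|\hat\gamma_n|)\,O_P(k_n^{-1/2}).$$

Since the $\gamma_j$ are bounded, it follows that $\hat\gamma_n-\gamma_j=O_P(k_n^{-1/2})=O_P(R_n)$. □

**Verification of Example 2.1:** The statement about the level follows from Lemma 4.1. If $F$ is not detected, then $\Delta_F(2^j)=O(j^{-5/4}\log j)$, so that $F\in\mathcal D$ by Proposition 3.1.

For the three tails, $U(e^u)$ equals $e^{\sqrt u}$, $u^2$ and $\sqrt u$, respectively. In each case $W(u):=\log\frac d{du}U(e^u)$ has a bounded derivative for large $u$, and $W''(u)=O(u^{-3/2})$. Take $\gamma=W'(\log t)$, $a=e^{W(\log t)}$ and $b=U(t)$. Taylor's formula and Lemma 3.1(ii) then give $\Delta_F(t)=O(\log^{-3/2}t)$. □

## 5 Undetectable Alternatives

**Proof of Theorem 2.1(ii) and of the negative part of (iii):** We use Scheme I if the test is scale invariant and $S=\infty$. We use Scheme II if the test is unrestricted and $S^*=\infty$. In either case $\sum e_i=\infty$.

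Put $w_0:=0$ and $w_i:=\log N_i$, and call $[w_i,w_{i+1}]$ the $i$th block. Every block has length at least $\log2$. All d.f.'s in this proof have the form

$$U(t)=\exp L(\log t),$$

where $L(0)=0$ and $L$ is continuous, increasing and linear on each block. They are the laws of $\exp L(E)$ with $E$ standard exponential, and they are absolutely continuous.

*Step 1: null distributions on which the level holds uniformly.* For $\gamma\in[1,2]$ and $z\in[-1,1]^{\mathbb N_0}$, let $L$ have slope $\gamma+z_iA(N_{i+1})$ on the $i$th block. Then $U(tx)/U(t)=x^\gamma(1+O(A(t)))$, uniformly for $1\le x\le8$. So these d.f.'s belong to $\mathcal D_A$. If $A\equiv0$, they are the Pareto laws.

By Scheffé's lemma, $E_{\gamma,z}\phi_n$ is continuous on the compact metrizable space of pairs $(\gamma,z)$. The closed sets

$$\{(\gamma,z):E_{\gamma,z}\phi_n\le\alpha+\delta\text{ for all }n\ge m\},\qquad m\in\mathbb N,$$

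cover this space. By Baire's theorem, one of them has an interior point. It then contains all $(\gamma,z)$ for which $\gamma$ lies in some nondegenerate closed interval $\Gamma$ and $z_0,\dots,z_{r-1}$ take certain fixed values.

Call the corresponding functions $L$ *admissible*. There is a constant $c_0$ with the following property. For every $\gamma\in\Gamma$, some admissible function equals $c_0+\gamma u$ for $u\ge w_r$, and it stays admissible when its slopes on the blocks $l\ge r$ are changed by at most $A(N_{l+1})$.

*Step 2: the alternative.* Choose $\eta_i\downarrow0$ with $\sum\eta_ie_{i+4}=\infty$. Then there are $\mu_i\in\Gamma$ which visit both endpoints of $\Gamma$ infinitely often and satisfy

$$|\mu_{i+1}-\mu_i|\le\eta_ie_{i+4}.$$

We define $L$ through its slopes $g_i$ on the blocks.

- In Scheme I, let $g_i:=\mu_i$.
- In Scheme II, let $L(w_i):=c_0+\mu_iw_i$ for large $i$, and choose the initial slopes positive. Since $w_{i+1}=qw_i$, we have $g_i=\mu_i+q(\mu_{i+1}-\mu_i)/(q-1)$.

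In both schemes, for large $i$ and all $l\ge i$,

$$|g_l-\mu_i|\le(l-i+2)\,\eta_ie_{i+4}. \tag{5.1}$$

Let $F$ be the resulting d.f. The ratio

$$\frac{U(2N_i)-U(\sqrt2N_i)}{U(\sqrt2N_i)-U(N_i)}=2^{g_i/2}$$

does not converge. Hence $F\notin\mathcal D$.

*Step 3: an admissible neighbour for each large $n$.* Let $v:=\log(t_n/2)$, and define $i=i(n)$ by $w_i\le v<w_{i+1}$. Then $i\to\infty$ as $n\to\infty$. Also $t_n<2N_{i+1}\le N_{i+2}$, so that $n\le n_{i+2}$.

We construct an admissible $\tilde L$, an index $\gamma\in\Gamma$ and a point $v'\ge v$ with three properties:

(a) $\tilde L-L$ equals a constant $\sigma$ on $[v,v']$, and $\sigma=0$ in Scheme II;

(b) $\tilde L$ has slope $\gamma$ beyond $v'$, and $|L'(v'+s)-\gamma|\le C(1+s)\eta_ie_{i+4}$ for almost all $s>0$;

(c) $ne^{-v'}\le2e_{i+4}^{-2}$.

*Case 1: $e_{i+4}=A(N_{i+4})$.* Take $\gamma:=\mu_i$ and $v':=w_{i+4}$. Give $\tilde L$ the slopes of $L$ on the blocks $i,\dots,i+3$, and slope $\gamma$ on all other blocks $l\ge r$. By (5.1), $\tilde L$ is admissible as soon as $5\eta_i\le1$. In Scheme II, $\tilde L(w_i)=c_0+\mu_iw_i=L(w_i)$. Thus (a) holds.

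For $l=i+2$ and $l=i+3$ we have $\lambda_{n_l}=\sqrt{k_{n_l}}\,e_l\ge\sqrt{k_{n_{i+2}}}\,e_{i+4}$. By (4.2),

$$ne^{-v'}\le\frac{n_{i+2}}{N_{i+2}}\cdot\frac{N_{i+2}}{N_{i+4}}\le\frac{k_{n_{i+2}}}{\lambda_{n_{i+2}}\lambda_{n_{i+3}}}\le e_{i+4}^{-2},$$

which is (c).

*Case 2: $e_{i+4}=k_{n_{i+4}}^{-1/2}$.* Take $v':=v$ and $\tilde L(u):=c_0+\gamma u$ for $u\ge w_r$. In Scheme I, let $\gamma:=\mu_i$. In Scheme II, let $\gamma:=(L(v)-c_0)/v$, which lies between $\mu_i$ and $\mu_{i+1}$. Then (a) holds, and (c) follows from $ne^{-v}=2k_n\le2k_{n_{i+4}}$.

In both cases, (b) follows from (5.1) and the lower bound on the lengths of the blocks.

*Step 4: comparison.* By (a), the laws of the censored variables

$$L(\max(E,v))+\sigma\qquad\text{and}\qquad\tilde L(\max(E,v))$$

agree up to the point $\tilde L(v')$. Each has mass $e^{-v'}$ above that point. The excess of the first variable is distributed as $Y:=L(v'+E)-L(v')$, whose density at $Y$ is $e^{-E}/L'(v'+E)$. The excess of the second is exponential with mean $\gamma$.

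Since $EY=\int_0^\infty e^{-s}L'(v'+s)\,ds$, the Kullback–Leibler divergence between the two $n$-fold product laws equals

$$ne^{-v'}\int_0^\infty e^{-s}\,\varphi\Big(\frac{L'(v'+s)}\gamma\Big)\,ds,\qquad\varphi(x):=x-1-\log x.$$

The argument of $\varphi$ is bounded away from 0, so $\varphi(x)\le C(x-1)^2$ there. By (b) and (c), the divergence is at most $C\eta_i^2\to0$. By Pinsker's inequality, the total variation distance tends to 0 as well.

Under either law, the number of uncensored observations is binomial with mean $2k_n$. So the $k_n+1$ largest observations are uncensored with probability tending to 1. Hence the law of these observations under $F$, after multiplication by $e^\sigma$, is within $o(1)$ in total variation of their law under $\tilde L$.

In Scheme I the test ignores the factor $e^\sigma$, and in Scheme II this factor is 1. As $\tilde L$ is admissible, $E_F\phi_n\le\alpha+\delta+o(1)$. □

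## 6 Tests Based on the Whole Sample: Proofs

If two tail quantile functions agree on $(1,\tau]$, then samples of size $n$ from them can be coupled so as to coincide with probability at least $1-n/\tau$. We use this twice.

**Proof of Proposition 2.1:** Let $V_1(t):=\log t$ and $\tau_1:=1$. Given $V_j$ and $\tau_j$, choose a sample size $\nu_j\ge j$ at which the rejection probability under $V_j$ is at most $\alpha+1/j$. Put

$$\tau_{j+1}:=\max(j\nu_j,9\tau_j),\qquad V_{j+1}:=V_j+1_{(\tau_{j+1},\infty)}.$$

Let $F$ have the tail quantile function $U:=\lim V_j$. Then $E_F\phi_{\nu_j}\le\alpha+2/j$. The ratio $(U(4t)-U(2t))/(U(2t)-U(t))$ equals $1$ at $t=2\tau_j$ and $1+1/\log2$ at $t=\tau_j/3$. Hence $F\notin\mathcal D$. □

**Proof of Theorem 2.3:** Clearly (ii) implies (i).

*(i) implies (iii).* Suppose that (iii) fails at $\gamma$. Then there are $H_j\in\mathcal A$, with tail quantile functions $U_j$, and small numbers $\delta_j\downarrow0$ such that $\Delta_{H_j}(\infty,\gamma)<\delta_j$. We splice the $U_j$ together, starting with $V_1:=U_1$ and $\tau_1:=1$.

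Assume that $V_j$ is an increasing affine image of $U_j$ on $(\tau_j,\infty)$. Its d.f. belongs to $\mathcal A$, so the power against it exceeds $1-1/j$ at some sample size $\nu_j\ge j$. Choose $\tau_{j+1}\ge\max(j\nu_j,9\tau_j)$ so large that

$$\Delta_{H_j}(t,\gamma)<\delta_j\quad\text{and}\quad\Delta_{H_{j+1}}(t,\gamma)<\delta_{j+1}\qquad\text{for all }t\ge\tau_{j+1}/3.$$

Apply Lemma 3.1(iii) with $t=\tau_{j+1}/3$. It yields constants $a,b$ and an increasing affine image $\tilde U$ of $U_{j+1}$ such that both $(V_j(tx)-b)/a$ and $(\tilde U(tx)-b)/a$ are within $C\sqrt{\delta_j}$ of $h_\gamma(x)$ on $[3/2,6]$. After a shift of $\tilde U$, which at most triples this bound, we have $\tilde U(\tau_{j+1})=V_j(\tau_{j+1})$. Let $V_{j+1}$ equal $V_j$ on $(1,\tau_{j+1}]$ and $\tilde U$ beyond.

The limit $U:=\lim V_j$ is the tail quantile function of some $F$. For large $s$, an interval $[s,2s]$ lies either between two consecutive points $\tau_j$ or inside some $[\tau_{j+1}/2,2\tau_{j+1}]$. In the first case Lemma 3.1(iii) applies with $t=2s/3$. In the second case the approximation just constructed applies. So (3.1) holds, and $F\in D(G_\gamma)$. But $E_F\phi_{\nu_j}\ge1-2/j$, which contradicts (i).

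*(iii) implies (ii).* Choose $0<\epsilon(\gamma)<\inf_{F\in\mathcal A}\Delta_F(\infty,\gamma)$. By Lemma 3.1(ii), every $\gamma$ has an open neighbourhood such that $\Delta_F(\infty,\gamma)<\epsilon(\gamma)$ for all $F\in\mathcal D$ with index in that neighbourhood. Countably many of these neighbourhoods cover $\mathbb R$. For the corresponding $\gamma$ and all integers $m\ge2$, consider the functionals

$$F\mapsto\sup_{t\ge m}t^{-1}\big(\Delta_F(t,\gamma)-\epsilon(\gamma)\big)_+,$$

and enumerate them as $\rho_1,\rho_2,\dots$. By the definition of $d_F$, each of them is 1-Lipschitz in the supremum norm. If $F\in\mathcal D$, at least one of them vanishes. If $F\in\mathcal A$, all are positive.

Let $l(F,\delta):=\min\{l:\rho_l(F)\le\delta\}$. This is finite, because the functional with parameter $m$ is at most $1/m$, and it is nonincreasing in $\delta$. As $\delta\downarrow0$, it is eventually constant if $F\in\mathcal D$, and it tends to $\infty$ if $F\in\mathcal A$. We reject if

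$$l(F_n,n^{-1/3})>l(F_n,n^{-1/6}).$$

With probability tending to 1, $\|F_n-F\|_\infty\le n^{-1/3}/2$. On this event,

$$l(F,2\delta)\le l(F_n,\delta)\le l(F,\delta/2)\qquad\text{for }\delta\in\{n^{-1/3},n^{-1/6}\}.$$

For $F\in\mathcal D$, the rejection probability therefore tends to 0.

For $F\in\mathcal A$, the inequality $l(F,2n^{-1/3})>l(F,n^{-1/6}/2)$ holds for infinitely many $n$. Otherwise $l(F,\cdot)$ would be constant on each of the overlapping intervals $[2n^{-1/3},n^{-1/6}/2]$ for large $n$, and hence bounded. Along these $n$ the power tends to 1. □

**Proof of Corollary 2.2:** Suppose that $\Delta_F(\infty,\gamma_l)\to0$ for some sequence $\gamma_l$. Lemma 3.3 with $c=1$ shows that this sequence is bounded. By Lemmas 3.1(ii) and 3.2, $F\in D(G_\gamma)$ for any of its limit points $\gamma$. Thus the complement of $\mathcal D$ is the union of the tail classes

$$\mathcal A_m:=\{F:\inf_\gamma\Delta_F(\infty,\gamma)\ge1/m\},\qquad m\in\mathbb N.$$

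Let $\phi^{(m)}_n$ be the test of Theorem 2.3(ii) for $\mathcal A_m$, with $\phi_n^{(m)}:=0$ if $\mathcal A_m$ is empty. Then

$$\phi_n:=\alpha+(1-\alpha)\sum_m2^{-m}\phi_n^{(m)}$$

has the required properties. □
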